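# The Optimal Lipschitz Bound for Randomized Smoothing in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing lowers the Lipschitz constant of a classifier, and this constant governs its certified radius. For an $L$-Lipschitz score with values in $[0,r]$ and Gaussian noise of variance $\sigma^2$, Delattre et al. (2024) proved the bound $L\operatorname{erf}(r/(2^{3/2}L\sigma))$. How far can this bound be lowered without injecting more noise? We determine the exact optimum over all noise distributions, for every dimension and all $L$, $r$ and $\sigma$. It is always strictly below the erf bound. It is attained by a unique distribution, which is uniform on a ball and acquires an atom at the origin when $\sigma$ is below an explicit threshold. Input-dependent noise cannot do better. At low noise, the optimal distribution reduces the Lipschitz constant by an amount proportional to $\sigma^2$ in every dimension, whereas the Gaussian reduction is exponentially small. We also solve the problem under any moment budget and for the $\ell_1$-norm.

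## 1 Introduction

Small perturbations of an input can change the prediction of a neural network. Certified defenses exclude such changes within a computable radius. A basic certificate divides the prediction margin by the Lipschitz constant of the classifier (Tsuzuku et al., 2018). This constant can be controlled through the architecture, or through randomized smoothing (RS), which averages a *base classifier* over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019; Salman et al., 2019).

Delattre et al. (2024) showed that the two mechanisms reinforce each other. Let $h$ be an $L$-Lipschitz base classifier, and let $\tilde h$ be the *smoothed classifier* obtained with the noise $\mathcal N(0,\sigma^2I)$. Their main theorem states that

$$L(\tilde h)\le L\operatorname{erf}\Big(\frac{D}{2^{3/2}L\sigma}\Big),\tag{1}$$

where $D=r$ for a score in $[0,r]$ and $D=\sqrt2\,r$ for a vector in the simplex of mass $r$. This bound is attained. Under the same hypotheses on $h$, a smaller constant therefore requires a different noise.

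In this work, we keep those hypotheses and the noise level $\sigma$, and we find the smallest constant that can replace the right-hand side of Eq. (1). Our contributions are the following:

- We compute the exact worst-case Lipschitz constant for every radially non-increasing noise. Eq. (1) is the Gaussian case, see Section 3.1.
- We determine the optimum over all noise distributions in every dimension, and prove that the optimal distribution is unique. The lower bound assumes no density, symmetry or monotonicity, and it covers input-dependent noise, see Section 3.2.
- We prove that the optimum is always strictly below Eq. (1), and we identify the noise levels at which the gain persists in high dimension, see Section 3.3.
- We extend the exact solution to other noise budgets, and to the $\ell_1$-norm and its block versions, see Section 3.4.

## 2 Background & Related Work

### 2.1 Notation

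We write $\|\cdot\|$ for the Euclidean norm and $L(h)$ for the Lipschitz constant of $h$. A base classifier is a map $h:\mathbb R^d\to K$ with $L(h)\le L$, where $K\subset\mathbb R^c$ is compact and convex with diameter $D>0$. The main examples are $[0,r]$ and $\Delta_r^{c-1}=\{p\ge0:\mathbf 1^\top p=r\}$, whose diameters are $r$ and $\sqrt2\,r$.

A *noise* $\mu$ is a Markov kernel $(\mu_x)_{x\in\mathbb R^d}$ on $\mathbb R^d$. It is *fixed* if $\mu_x$ does not depend on $x$, and we then identify it with a probability measure. The smoothed classifier is

$$\tilde h(x)=\mathbb E_{\delta\sim\mu_x}[h(x+\delta)].$$

The noise has *level at most* $\sigma$ if $\mathbb E_{\delta\sim\mu_x}\|\delta\|^2\le d\sigma^2$ for all $x$. This is the normalization used by Yang et al. (2020) to compare smoothing distributions. For $L,\sigma>0$ we set

$$a=\frac{D}{2L},\qquad u=\frac a\sigma .$$

Let $\mathcal G_a$ be the set of $1$-Lipschitz functions $g:\mathbb R^d\to[-a,a]$. The *contraction factor* of $\mu$ is $J(\mu)=\sup_{g\in\mathcal G_a}L(\tilde g)$. Lemma 1 shows that

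$$\sup\{L(\tilde h)\ :\ h:\mathbb R^d\to K,\ L(h)\le L\}=L\,J(\mu).\tag{2}$$

In this notation, Eq. (1) reads $J(\mathcal N(0,\sigma^2I))\le\operatorname{erf}(u/\sqrt2)$.

Let $U$ be uniform on the unit ball of $\mathbb R^d$. We define

$$\Psi_d(t)=\mathbb P(|U_1|\le t)=\kappa_d\int_0^t(1-w^2)^{\frac{d-1}2}dw,\qquad Q_d(t)=\frac{t\,\Psi_d'(t)}{1-\Psi_d(t)},$$

on $[0,1]$ and $(0,1)$ respectively, where $\kappa_d$ is fixed by $\Psi_d(1)=1$. We denote by $\mu_{\theta,\rho}$ the law of the vector equal to $\rho U$ with probability $\theta$ and to $0$ otherwise. Finally, $\operatorname{clip}(y,b)=\max\{-b,\min\{y,b\}\}$.

### 2.2 Lipschitz Continuity and Randomized Smoothing

If the top score of $\tilde h$ at $x$ exceeds all others by a margin $M$, the prediction is constant on the open ball of radius

$$R_1=\frac{M}{\sqrt2\,L(\tilde h)}\tag{3}$$

around $x$ (Tsuzuku et al., 2018). Salman et al. (2019) bounded $L(\tilde h)$ for bounded base classifiers, and Delattre et al. (2024) obtained Eq. (1) for those that are also Lipschitz. Delattre et al. (2025) refined the scalar bound so that it depends on the value $\tilde h(x)$. Their gradient bound is largest at the middle of the range, where it equals Eq. (1), so the global constant is unchanged. All three works use Gaussian noise.

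### 2.3 Choice of the Noise Distribution

For arbitrary base classifiers, Yang et al. (2020) showed that the best even densities for inputs near the decision boundary have Wulff crystals as level sets. These are balls for $\ell_2$ and cubes for $\ell_1$. Their theorem fixes the volumes of the level sets, so it does not select a radial profile, and it does not involve $L$. Input-dependent noise is studied by Súkeník et al. (2022).

The closest optimality results come from differential privacy. In dimension one, Geng et al. (2019) proved that a uniform law with a possible atom at the origin is optimal for total variation privacy, among symmetric non-increasing laws. Our optimizer is the $d$-dimensional analogue of theirs. Wei et al. (2026) proved that Gaussian noise is asymptotically optimal as $d\to\infty$ in a high-privacy regime. Both results concern all bounded test functions. Here the test functions are also Lipschitz, the dimension is any finite number, and the noise has no shape constraint.

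## 3 The Optimal Lipschitz–Noise Tradeoff

We first evaluate a family of noises that contains the Gaussian, and then optimize over all noises. Proofs are in the appendix.

### 3.1 Exact Constant for Radially Non-Increasing Noise

**Proposition 1.** *Let $\mu$ be the law of $\delta=SU$, where $S\ge0$ is a random variable independent of $U$. Then $J(\mu)=\mathbb P(|\delta_1|\le a)$.*

Every radially non-increasing density is a mixture of uniform laws on centered balls, so it has this form. For $\mathcal N(0,\sigma^2I)$ we recover both cases of Eq. (1).

### 3.2 Optimal Lipschitz Bound for RS

The function $Q_d$ increases strictly from $0$ to $\infty$ (Lemma 5). Let $t_d\in(0,1)$ be the solution of $Q_d(t_d)=2$, and set $u_d=t_d\sqrt{d+2}$ and $\beta_d=u_d^2(1-\Psi_d(t_d))$. Define

$$\Lambda_d(u)=\begin{cases}\Psi_d\big(u/\sqrt{d+2}\big)&\text{if }u\le u_d,\\[2pt] 1-\beta_d/u^2&\text{if }u\ge u_d.\end{cases}$$

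**Theorem 1.** *Let $d\ge1$ and $L,\sigma>0$. Set*

$$\theta=\min\{1,\ u_d^2/u^2\},\qquad \rho=\sigma\sqrt{(d+2)/\theta},\qquad \mu_d^*=\mu_{\theta,\rho},$$

*so that $\mu_d^*$ has mean $0$ and covariance $\sigma^2I$.*

1. *With the noise $\mu_d^*$, every $L$-Lipschitz classifier $h:\mathbb R^d\to K$ satisfies*
$$L(\tilde h)\ \le\ L\,\Lambda_d\Big(\frac{D}{2L\sigma}\Big)\ <\ L\operatorname{erf}\Big(\frac{D}{2^{3/2}L\sigma}\Big).\tag{4}$$
2. *Every noise $\mu$ of level at most $\sigma$, fixed or not, satisfies $J(\mu)\ge\Lambda_d(u)$.*
3. *Among fixed noises of level at most $\sigma$, equality holds only for $\mu_d^*$.*

Within the family of Proposition 1, minimizing $J$ is a Chebyshev-type problem for scale mixtures, which is classical (Csiszár et al., 2005). For $d=1$ its solution is Gauss's inequality for unimodal laws (see Pukelsheim, 1994), with $u_1=2/\sqrt3$ and $\beta_1=4/9$. The difficulty is to exclude all other noises.

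The ramps $\operatorname{clip}(v^\top z,a)$, which are extremal for Eq. (1), do not suffice for this. Take $d=3$, $u\le u_1$, and the uniform law on the sphere of radius $\sqrt3\,\sigma$. Its one-dimensional marginals are uniform, so after smoothing every ramp has Lipschitz constant $u/\sqrt3$. This is smaller than $\Lambda_3(u)$.

We instead let the height of the ramp vary with the distance to the origin:

$$g_v(z)=\operatorname{clip}\big(v^\top z,\ b(\|z\|)\big).$$

We construct a $1$-Lipschitz profile $b$ such that the slope of $g_v$ in direction $v$, averaged over $v$, equals a quadratic $\alpha-\lambda\|z\|^2$ on the optimal ball and exceeds it outside. Integrating against the noise then gives a lower bound that depends only on its second moment.

### 3.3 Gain over Gaussian Smoothing

Let $u_\infty\approx1.1906$ be the maximizer of $w^2\operatorname{erfc}(w/\sqrt2)$ over $w>0$, and let $\beta_\infty\approx0.3314$ be the maximum.

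**Proposition 2.** *For every $u>0$, the sequence $\Lambda_d(u)$ is strictly increasing in $d$. Its limit is*

$$\Lambda_\infty(u)=\begin{cases}\operatorname{erf}(u/\sqrt2)&\text{if }u\le u_\infty,\\[2pt] 1-\beta_\infty/u^2&\text{if }u> u_\infty,\end{cases}$$

*and $\Lambda_\infty(u)<\operatorname{erf}(u/\sqrt2)$ for $u>u_\infty$.*

Gaussian noise is thus never optimal in finite dimension. It is asymptotically optimal exactly when $\sigma\ge D/(2u_\infty L)\approx0.42\,D/L$. Below this threshold, in every dimension,

$$L(\tilde h)\le L\Big(1-1.32\,\frac{L^2\sigma^2}{D^2}\Big).\tag{5}$$

By comparison, the relative reduction guaranteed by Eq. (1) is at most $\exp(-D^2/(8L^2\sigma^2))$.

### 3.4 Other Noise Budgets and Norms

We call $\varphi:[0,\infty)\to[0,\infty)$ an *admissible cost* if it is continuous and strictly increasing, $\varphi(0)=0$, and $y\mapsto\log\varphi(e^y)$ is convex. Examples are $s^q$ for any $q>0$, and $e^{\gamma s^2}-1$ for any $\gamma>0$. Set

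$$C(s)=\mathbb E\,\varphi(s\|U\|),\qquad q(s)=sC'(s)/C(s).$$

**Theorem 2.** *Let $\varphi$ be an admissible cost and $m>0$. There are unique $\rho_0>0$ and $\rho_*>a$ with $C(\rho_0)=m$ and $Q_d(a/\rho_*)=q(\rho_*)$. Let $\rho=\max\{\rho_0,\rho_*\}$ and $\theta=m/C(\rho)$. Over all noises with $\mathbb E_{\delta\sim\mu_x}\varphi(\|\delta\|)\le m$ for every $x$,*

$$\min_\mu J(\mu)=1-\theta+\theta\,\Psi_d(a/\rho).$$

*The only fixed noise attaining the minimum is $\mu_{\theta,\rho}$.*

Next, split the coordinates into blocks $z^{(1)},\dots,z^{(d/k)}$ of size $k$, and let $\|z\|_{2,1}=\sum_j\|z^{(j)}\|$. The case $k=1$ is the $\ell_1$-norm, and $k=3$ groups the color channels of each pixel.

**Theorem 3.** *Measure the Lipschitz constants of $h$ and $\tilde h$ with the norm $\|\cdot\|_{2,1}$ on inputs. The minimum of $J$ over all noises of level at most $\sigma$ is $\Lambda_k(u)$. It is attained by independent blocks with law $\mu_k^*$.*

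For $k=1$ and $u\le2/\sqrt3$, the resulting bound $D/(2\sqrt3\,\sigma)$ is the known one for uniform noise (Lee et al., 2019). Theorem 3 shows that no noise improves on it in this range, and that it can be improved for every larger $u$.

### 3.5 Inference Procedure

Given $L$, $D$ and $\sigma$, one scalar root-finding step gives $t_d$, and hence $\theta$ and $\rho$. A sample of $U$ is given by the first $d$ coordinates of $Z/\|Z\|$, where $Z\sim\mathcal N(0,I_{d+2})$. From $n$ independent samples we obtain the unbiased estimate

$$\hat p=(1-\theta)\,h(x)+\frac\theta n\sum_{i=1}^nh(x+\rho U^{(i)}).$$

Only the second term is random. As in Delattre et al. (2024), it can be controlled by the empirical Bernstein inequality (Maurer & Pontil, 2009), with a union bound over the classes. A lower confidence bound $\underline M>0$ on the margin then certifies the radius $\underline M/(\sqrt2\,L\Lambda_d(u))$.

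## 4 Numerical Comparison

Table 1 evaluates the formulas above. The column $u=\sqrt{\pi/2}$ corresponds to the noise level $\sigma^*$ recommended by Delattre et al. (2024), which lies just inside the regime of Eq. (5).

**Table 1:** Worst-case ratio $L(\tilde h)/L$ at equal noise level. Smaller is better.

| Bound | $u=0.5$ | $u=1$ | $u=\sqrt{\pi/2}$ | $u=2$ | $u=3$ |
|---|---|---|---|---|---|
| Gaussian, Eq. (1) | 0.3829 | 0.6827 | 0.7899 | 0.9545 | 0.9973 |
| $\Lambda_\infty$ ($\ell_2$, upper bound for all $d$) | 0.3829 | 0.6827 | 0.7890 | 0.9171 | 0.9632 |
| $\Lambda_3$ (blocks of size 3) | 0.3298 | 0.6261 | 0.7501 | 0.9019 | 0.9564 |
| $\Lambda_1$ ($\ell_1$, all $d$) | 0.2887 | 0.5774 | 0.7171 | 0.8889 | 0.9506 |

We can also compare the variance needed for a given reduction in $\ell_2$. To guarantee a reduction of 1%, Gaussian noise needs $\sigma^2\approx0.151\,a^2$, while $0.031\,a^2$ suffices for $\mu_d^*$ in every dimension. The ratio of the two variances tends to infinity as the target reduction tends to zero.

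## 5 Conclusion

We have determined the smallest Lipschitz constant that randomized smoothing can guarantee for bounded Lipschitz classifiers at a given noise level, together with the unique distribution that achieves it. The result is exact in every dimension and strictly improves the erf bound. It concerns the global constant in Eq. (3). The margin also depends on the noise, and we make no claim about certified accuracy on data, or about score-dependent radii such as that of Cohen et al. (2019). Extending the construction to a prescribed value of $\tilde h(x)$ is a natural next step.

## A Proofs for the Optimal Lipschitz Bounds

We write $\Psi=\Psi_d$ and $Q=Q_d$. The symbol $\mathbb E_v$ denotes the average over a uniform unit vector $v\in\mathbb R^d$, and $\partial_v$ denotes the derivative in direction $v$.

### A.1 Preliminary Lemmas

**Lemma 1.** *Eq. (2) holds for every noise and every norm on inputs.*

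*Proof.* Let $w\in\mathbb R^c$ be a unit vector. The function $w^\top h/L$ is $1$-Lipschitz and takes values in an interval of length $D/L=2a$. Up to an additive constant it belongs to $\mathcal G_a$. Hence $L(\tilde h)=\sup_wL(w^\top\tilde h)\le LJ(\mu)$.

Conversely, take $y_0,y_1\in K$ at distance $D$, and $g\in\mathcal G_a$. The map $h=\frac{y_0+y_1}2+\frac{Lg}{D}(y_1-y_0)$ is $L$-Lipschitz, takes values in $K$, and satisfies $L(\tilde h)=L\cdot L(\tilde g)$. ∎

The next lemma is an instance of Hunt–Stein averaging (see Lehmann & Romano, 2005).

**Lemma 2.** *Let $\varphi\ge0$ be continuous with $\varphi(s)\to\infty$ as $s\to\infty$. Suppose that $\int\varphi(\|z\|)\,\mu_x(dz)\le m$ for all $x$. For any norm on inputs, there is a fixed noise $\nu$ with $\int\varphi(\|z\|)\,d\nu\le m$ and $J(\nu)\le J(\mu)$.*

*Proof.* We may assume $J(\mu)<\infty$. Let $\nu_n$ be the average of $\mu_x$ over $x\in[-n,n]^d$. These measures satisfy the budget, so they are tight. A subsequence converges weakly to some $\nu$, which satisfies the budget by lower semicontinuity.

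Fix $g\in\mathcal G_a$ and $y,\tau\in\mathbb R^d$, and put $F(x)=\int g(y+\tau+z)\,\mu_x(dz)$. For each $x$, the translate $g(\cdot+y-x)$ belongs to $\mathcal G_a$. Comparing its smoothed values at $x+\tau$ and $x$ gives, with $|\tau|$ the input norm of $\tau$,

$$\Big|F(x+\tau)-\int g(y+z)\,\mu_x(dz)\Big|\le J(\mu)\,|\tau|.$$

Since $|F|\le a$, the averages of $F(x+\tau)$ and $F(x)$ over $[-n,n]^d$ differ by $O(1/n)$. Therefore

$$\Big|\int\big(g(y+\tau+z)-g(y+z)\big)\,\nu_n(dz)\Big|\le J(\mu)\,|\tau|+O(1/n).$$

The integrand is bounded and continuous, so we can pass to the limit. ∎

**Lemma 3.** *Let $(g_v)_{\|v\|=1}$ be a jointly measurable family in $\mathcal G_a$. Suppose that $\mathbb E_v[\partial_vg_v(z)]=G(z)$ for Lebesgue-almost every $z$, where $G$ is bounded and continuous. Then $J(\mu)\ge\int G\,d\mu$ for every fixed noise $\mu$.*

*Proof.* Suppose first that $\mu$ has a density. Each $g_v$ is differentiable $\mu$-almost everywhere by Rademacher's theorem. By dominated convergence,

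$$\int\partial_vg_v\,d\mu=\lim_{\eta\downarrow0}\frac{\tilde g_v(\eta v)-\tilde g_v(0)}{\eta}\le J(\mu).$$

Averaging over $v$ and applying Fubini's theorem proves the claim.

In general, let $\mu_n=\mu*\mathcal N(0,I/n)$. Averaging translates of a function does not increase its Lipschitz constant, so $J(\mu)\ge J(\mu_n)\ge\int G\,d\mu_n$. The last term tends to $\int G\,d\mu$. ∎

**Lemma 4.** *Let $b:[0,\infty)\to[0,a]$ be $1$-Lipschitz. Suppose that on $(0,\infty)$ it is continuously differentiable and $b(s)<s$. Then $g_v(z)=\operatorname{clip}(v^\top z,b(\|z\|))$ belongs to $\mathcal G_a$. For $s=\|z\|>0$ and $t=b(s)/s$,*

$$\mathbb E_v[\partial_vg_v(z)]=H_b(s):=\Psi(t)+\frac{b'(s)-t}{d}\,\Psi'(t).\tag{6}$$

*In particular $|H_b|\le1$.*

*Proof.* Maxima and minima of $1$-Lipschitz functions are $1$-Lipschitz, so $g_v\in\mathcal G_a$. Put $T=|v^\top z|/s$, and note that $\mathbb P(T=t)=0$. If $T<t$, then $\partial_vg_v(z)=1$. If $T>t$, then $\partial_vg_v(z)=b'(s)T$. It remains to check that, for $t\in[0,1)$,

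$$\mathbb P(T\le t)=\Psi(t)-\frac td\Psi'(t),\qquad \mathbb E\big[T\,\mathbf 1_{T>t}\big]=\frac1d\Psi'(t).$$

For $d=1$ we have $T=1$ and $\Psi(t)=t$, so both identities hold.

For $d\ge2$, the density of $T$ is proportional to $(1-t^2)^{(d-3)/2}$. The function $\Psi(t)-t\Psi'(t)/d$ goes from $0$ to $1$ on $[0,1]$, and its derivative is $\kappa_d\frac{d-1}{d}(1-t^2)^{(d-3)/2}$. It is therefore the distribution function of $T$. Multiplying this density by $t$ and integrating gives the second identity. ∎

**Lemma 5.** *The function $Q$ increases strictly from $0$ to $\infty$ on $(0,1)$. If $\varphi$ is admissible, then $C$ increases continuously and strictly from $0$ to $\infty$. Moreover, on $(0,\infty)$ the function $q$ is continuous, positive and non-decreasing, and*

$$\varphi(s)=C(s)+sC'(s)/d.\tag{7}$$

*Proof.* The formula for $\Psi'$ gives

$$\frac1{Q(t)}=\frac1t\int_0^{1-t}\Big(1-\frac{2ty+y^2}{1-t^2}\Big)^{\frac{d-1}2}dy.$$

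The integrand is non-increasing in $t$, so $1/Q$ is strictly decreasing. Also $Q(t)\ge t/(1-t)$, and $Q(t)\to0$ as $t\to0$ by definition.

In polar coordinates, $C(s)=d\,s^{-d}\int_0^s\varphi(w)w^{d-1}dw$. Hence $C$ is continuously differentiable on $(0,\infty)$ and satisfies Eq. (7). Since $C(s)<\varphi(s)$, we get $C'(s)>0$.

The function $y\mapsto C(e^y)=\mathbb E\,\varphi(e^{y+\log\|U\|})$ is an average of log-convex functions, so it is log-convex by Hölder's inequality. Its logarithmic derivative is $q(e^y)$, which is therefore non-decreasing. Finally, $q\ge q(1)>0$ on $[1,\infty)$ implies $C(s)\to\infty$. ∎

### A.2 Proof of Proposition 1

The argument adapts the reflection step of Delattre et al. (2024) to the chords of a ball.

Fix $g\in\mathcal G_a$, a point $x$ and a unit vector $v$. Condition on $S$ and on the component $y$ of $\delta$ orthogonal to $v$. If $S>0$, then $v^\top\delta$ is conditionally uniform on an interval $[-\ell,\ell]$, with $\ell>0$ almost surely. The conditional mean of $g(x+\eta v+\delta)$ has derivative in $\eta$ equal to

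$$\frac{g(x+y+(\eta+\ell)v)-g(x+y+(\eta-\ell)v)}{2\ell}.$$

Its absolute value is at most $\min\{1,a/\ell\}$, which is the conditional probability that $|v^\top\delta|\le a$. If $S=0$, the conditional mean is $1$-Lipschitz in $\eta$ and this probability is $1$. Taking expectations and using rotation invariance gives $L(\tilde g)\le\mathbb P(|\delta_1|\le a)$.

For $g(z)=\operatorname{clip}(z_1,a)$, we have $\mathbb P(|\delta_1|=a)=0$, so dominated convergence gives $\partial_{e_1}\tilde g(0)=\mathbb P(|\delta_1|\le a)$. ∎

### A.3 Proof of Theorem 2

By Lemma 5, $\rho_0$ exists and is unique. On $(a,\infty)$, the function $Q(a/s)$ decreases strictly from $\infty$ to $0$, while $q$ is positive and non-decreasing. So $\rho_*$ also exists and is unique. Put

$$t_0=\frac a\rho\in(0,1),\qquad J^*=1-\theta+\theta\Psi(t_0).$$

The noise $\mu_{\theta,\rho}$ has cost $\theta C(\rho)=m$, and $J(\mu_{\theta,\rho})=J^*$ by Proposition 1. It remains to prove the lower bound and uniqueness.

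**Step 1: the multipliers.** Define

$$\lambda=\frac{t_0\Psi'(t_0)}{\rho\,C'(\rho)}>0,\qquad \alpha=\Psi(t_0)+\lambda C(\rho)=\Psi(t_0)+\big(1-\Psi(t_0)\big)\frac{Q(t_0)}{q(\rho)}.$$

Since $\rho\ge\rho_*$, we have $Q(t_0)\le q(\rho)$, so $\alpha\le1$. If $\theta<1$, then $\rho=\rho_*$ and $\alpha=1$. In all cases,

$$\alpha-\lambda m=(1-\theta)\alpha+\theta\Psi(t_0)=J^*.\tag{8}$$

On the interval $\{t\in(0,1):\Psi(t)<\alpha\}$, let

$$Q_\alpha(t)=\frac{t\Psi'(t)}{\alpha-\Psi(t)}=Q(t)\Big(1+\frac{1-\alpha}{\alpha-\Psi(t)}\Big).$$

This function is strictly increasing because $\alpha\le1$. The definition of $\alpha$ gives $Q_\alpha(t_0)=q(\rho)$.

**Step 2: the profile.** For $0\le s\le\rho$, let

$$t(s)=\Psi^{-1}\big(\alpha-\lambda C(s)\big),\qquad b(s)=s\,t(s),$$

and let $b(s)=a$ for $s>\rho$. The function $t$ decreases strictly to $t(\rho)=t_0$, and $t(s)<1$ for $s>0$. In particular $b(\rho)=a$, and $b(s)<s$ for all $s>0$.

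Differentiating $\Psi(t(s))=\alpha-\lambda C(s)$ gives

$$s\,t'(s)\,\Psi'(t(s))=-\lambda sC'(s)=-q(s)\big(\alpha-\Psi(t(s))\big).\tag{9}$$

Hence

$$b'(s)=t(s)+st'(s)=t(s)\Big(1-\frac{q(s)}{Q_\alpha(t(s))}\Big).$$

For $0<s<\rho$ we have $0<q(s)\le q(\rho)=Q_\alpha(t_0)<Q_\alpha(t(s))$. It follows that

$$0<b'(s)<1\quad\text{and}\quad 0<b(s)<a\qquad(0<s<\rho).\tag{10}$$

At $s=\rho$ the formula gives $b'(\rho)=0$. Thus $b$ is continuously differentiable on $(0,\infty)$ and satisfies the hypotheses of Lemma 4.

**Step 3: the averaged slope.** Let $H=H_b$. For $0<s\le\rho$, Eqs. (6), (9) and (7) give

$$H(s)=\alpha-\lambda C(s)-\frac{\lambda sC'(s)}d=\alpha-\lambda\varphi(s).\tag{11}$$

So $H$ extends continuously to $[0,\infty)$ with $H(0)=\alpha$.

For $s\ge\rho$, put $A(s)=\alpha-\Psi(a/s)>0$. Then $A(\rho)=\lambda C(\rho)$, and for $s>\rho$,

$$\frac{sA'(s)}{A(s)}=Q_\alpha(a/s)<Q_\alpha(t_0)=q(\rho)\le q(s)=\frac{sC'(s)}{C(s)}.$$

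Hence $A/C$ is strictly decreasing, which gives $A(s)<\lambda C(s)$. It follows that $sA'(s)<q(s)A(s)<\lambda sC'(s)$. Since $b'(s)=0$, Eqs. (6) and (7) yield

$$H(s)=\alpha-A(s)-\frac{sA'(s)}d>\alpha-\lambda\varphi(s)\qquad(s>\rho).\tag{12}$$

**Step 4: the lower bound.** Let $\mu$ be a fixed noise satisfying the budget. By Lemmas 3 and 4 and Eqs. (8), (11) and (12),

$$J(\mu)\ \ge\ \int H(\|z\|)\,d\mu\ \ge\ \alpha-\lambda\int\varphi(\|z\|)\,d\mu\ \ge\ \alpha-\lambda m=J^*.\tag{13}$$

Since $\varphi\ge C$ tends to infinity, Lemma 2 extends this bound to input-dependent noise.

**Step 5: uniqueness.** Suppose that the fixed noise $\mu$ satisfies the budget and $J(\mu)=J^*$. Then all inequalities in Eq. (13) are equalities. By Eq. (12), $\mu$ is carried by $\{\|z\|\le\rho\}$. Moreover,

$$J(\mu)=\int H(\|z\|)\,d\mu,\qquad\int\varphi(\|z\|)\,d\mu=m.\tag{14}$$

*The sphere $\|z\|=\rho$ has no mass.* Take a compactly supported $C^1$ function $\chi\ge0$ on $\mathbb R$ with $|\chi'|\le\frac12$ and $\chi'(0)=-\frac12$. Let

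$$b_\eta(s)=b(s)-\eta\,\chi\big((s-\rho)/\eta\big).$$

Since $b'$ is continuous and $b'(\rho)=0$, the profile $b_\eta$ satisfies the hypotheses of Lemma 4 for small $\eta>0$. The functions $H_{b_\eta}$ are continuous, bounded by $1$, and equal to $H$ near $0$. As $\eta\to0$ they converge pointwise to

$$H(s)+\frac{\Psi'(t_0)}{2d}\,\mathbf 1_{s=\rho}.$$

Lemma 3, dominated convergence and Eq. (14) give $\mu(\|z\|=\rho)=0$.

*The density is locally constant on $0<\|z\|<\rho$.* Fix $z_0$ in this set. Since $b(\|z_0\|)<\|z_0\|$, there are a closed ball $N$ around $z_0$ within this set, and a relatively open set $V$ of unit vectors containing $z_0/\|z_0\|$, such that $v^\top z>b(\|z\|)$ for all $v\in V$ and $z\in N$. For these $v$ and $z$ we have $g_v(z)=b(\|z\|)$. By Eq. (10) and compactness, $|g_v|$ is bounded away from $a$ on $N$, and $\|\nabla g_v\|$ is bounded away from $1$.

Let $\zeta$ be smooth and supported in the interior of $N$. Put $\xi=\int\nabla\zeta\,d\mu$ and $w(v)=\mathbf 1_V(v)\operatorname{sign}(v^\top\xi)$. For small $\eta>0$, all the functions $g_v+\eta\,w(v)\zeta$ belong to $\mathcal G_a$. Their averaged slope is $H(\|z\|)+\eta\,\mathbb E_v[w(v)v]^\top\nabla\zeta(z)$, which is bounded and continuous. Lemma 3 and Eq. (14) give

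$$\mathbb E_v\big[\mathbf 1_V(v)\,|v^\top\xi|\big]\le0,$$

so $\xi=0$. Thus the distributional gradient of $\mu$ vanishes near $z_0$, and $\mu$ has a constant density there.

*The case $d\ge2$.* The punctured ball is connected, so $\mu=\mu_{\theta',\rho}$ for some $\theta'$. By Eq. (14), $\theta'C(\rho)=m$, so $\theta'=\theta$.

*The case $d=1$.* Here $\mu$ consists of a possible atom at $0$ and constant densities $c_-$ on $(-\rho,0)$ and $c_+$ on $(0,\rho)$. Eq. (14) gives $(c_++c_-)\rho=\theta$. For $|\eta|<\min\{a,\rho-a\}$, the smoothing of $\operatorname{clip}(z-\eta,a)$ has derivative at $0$ equal to

$$\mu\big((\eta-a,\eta+a)\big)=J^*+\eta\,(c_+-c_-).$$

This is at most $J^*$ for both signs of $\eta$. Hence $c_+=c_-$ and $\mu=\mu_{\theta,\rho}$. ∎

### A.4 Proofs of Theorem 1 and Proposition 2

Apply Theorem 2 with $\varphi(s)=s^2$ and $m=d\sigma^2$. Then

$$C(s)=\frac{d\,s^2}{d+2},\qquad q\equiv2,\qquad\rho_0=\sigma\sqrt{d+2},\qquad\rho_*=\frac a{t_d}.$$

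Since $\rho_0/\rho_*=u_d/u$, the parameters $\theta$ and $\rho$ are those of Theorem 1, and $J^*=\Lambda_d(u)$. With Lemma 1, this proves all of Theorem 1 except the strict inequality in Eq. (4). That inequality follows from Proposition 2, which we now prove.

*Monotonicity.* Let $\nu$ be the law of the first $d$ coordinates under $\mu_{d+1}^*$. It has second moment $d\sigma^2$. Testing with functions of these coordinates gives $J(\nu)\le\Lambda_{d+1}(u)$. The absolutely continuous part of $\nu$ has a density proportional to $(\rho^2-\|z\|^2)_+^{1/2}$, where $\rho$ is the radius associated with $\mu_{d+1}^*$. So $\nu\ne\mu_d^*$, and uniqueness gives $\Lambda_d(u)<J(\nu)\le\Lambda_{d+1}(u)$.

*Limit.* For each $\vartheta\in(0,1]$, the noise $\mu_{\vartheta,\,\sigma\sqrt{(d+2)/\vartheta}}$ has second moment $d\sigma^2$, and one of these noises is optimal. By Proposition 1,

$$\Lambda_d(u)=1-\sup_{0<\vartheta\le1}\vartheta\;\mathbb P\big(\sqrt{d+2}\,|U_1|>u\sqrt\vartheta\big).$$

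The variable $U_1$ has the law of $Z_1/\|Z\|$ with $Z\sim\mathcal N(0,I_{d+2})$. Hence $\sqrt{d+2}\,U_1$ converges in law to $\mathcal N(0,1)$. The distribution functions converge uniformly, because the limit is continuous. Substituting $w=u\sqrt\vartheta$, we get

$$\lim_{d\to\infty}\Lambda_d(u)=1-\frac1{u^2}\sup_{0<w\le u}w^2\operatorname{erfc}(w/\sqrt2).$$

The Gaussian tail is log-concave, so $w^2\operatorname{erfc}(w/\sqrt2)$ is strictly log-concave. It tends to $0$ at both ends of $(0,\infty)$, so it increases strictly up to $u_\infty$ and decreases strictly afterwards. The supremum is therefore attained only at $w=\min\{u,u_\infty\}$. This gives the formula for $\Lambda_\infty$. Since the choice $w=u$ yields $\operatorname{erf}(u/\sqrt2)$, it also gives the strict inequality for $u>u_\infty$.

In particular, $\Lambda_d(u)<\Lambda_\infty(u)\le\operatorname{erf}(u/\sqrt2)$ for all $d$ and $u$. ∎

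### A.5 Proof of Theorem 3

Let $g$ take values in $[-a,a]$ and be $1$-Lipschitz for $\|\cdot\|_{2,1}$. Let the noise have independent blocks with law $\mu_k^*$. Fix all input blocks except the $j$-th, and condition on all noise blocks except the $j$-th. Theorem 1 in dimension $k$ shows that the conditional mean of $g(x+\delta)$ is $\Lambda_k(u)$-Lipschitz in $x^{(j)}$. The same then holds for $\tilde g$. Changing one block at a time gives

$$|\tilde g(x)-\tilde g(x')|\le\Lambda_k(u)\,\|x-x'\|_{2,1}.$$

For the lower bound, Lemma 2 lets us assume that the noise is fixed. Some block $j$ satisfies $\mathbb E\|\delta^{(j)}\|^2\le k\sigma^2$. A function of this block alone that is $1$-Lipschitz for the Euclidean norm is also $1$-Lipschitz for $\|\cdot\|_{2,1}$. Theorem 1, applied to the law of $\delta^{(j)}$, gives $J(\mu)\ge\Lambda_k(u)$. ∎
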